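# Chained Importance Sampling and the Near-Equivalence of Worst-Case Off-Policy Learning and Uniform Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to learn from logged data is to estimate the value of every candidate policy by corrected importance sampling and to maximize the estimate. We ask how much this approach can lose against an arbitrary algorithm. We consider known policies, bounded rewards, and any finite policy class, whose size enters no bound. Suppose that some algorithm selects an $\varepsilon$-optimal member of the class from $n$ episodes, with probability $0.9$, in every environment, history-dependent ones included.

In contextual bandits, or with known dynamics, we show that harmonic corrections applied along a chain of policies then estimate all value differences within $\mathcal O(\varepsilon\log n)$ from $n$ episodes. For unknown dynamics with horizon $H$ and $S$ observations, let $J\approx\log(nH\log S)$. The chained estimator has error $\mathcal O(\varepsilon J)$ given $\mathcal O(nJH\log S)$ further episodes without rewards. For finite action sets, a model-based estimator has expected error $\mathcal O(\varepsilon J^3)$ from only $\mathcal O(nJ^2)$ episodes. A factor $J/\log J$ is necessary: with rich observations, there are two-step problems in which learning needs exponentially fewer episodes than uniform evaluation. The results concern sample complexity, and the estimators are not computationally efficient.

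## 1 Introduction

Logs of past decisions are used in two ways. In *off-policy evaluation* (Off-PE), one estimates the value of a target policy from data collected by a behavioral policy. In *off-policy learning* (Off-PL), one selects a good policy from a class. Many Off-PL methods are built on Off-PE: they estimate all values by *importance sampling* (IS), correct the weights to control their tails, and maximize the result [1–5]. Metelli, Russo and Restelli [1] designed a harmonic correction for this purpose. It is subgaussian for a single target policy and differentiable in its parameters.

This design leaves a basic question open. A learner has to find only one good policy, whereas an objective that is accurate over the whole class must also rank all the bad ones. In general learning problems, the first task can be feasible while empirical averages fail to converge uniformly [10]. It is therefore unclear whether a good weight correction is enough for Off-PL, or even whether a good objective exists. In reinforcement learning (RL), which [1] leaves to future work, the law of the logged trajectories is unknown as well.

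In this paper, we answer these questions up to logarithmic factors, for every behavioral policy and every finite class, in the worst case over environments. After the preliminaries (Section 2), we show that running any learner on pure noise yields a multiscale compression of the class (Section 3). We apply the harmonic correction to the increments of this compression. The resulting estimator evaluates all policies with the learner's accuracy, up to a factor $\mathcal O(\log n)$, in contextual bandits and under known dynamics (Section 4).

Our main results concern unknown dynamics (Section 5). The correction can be fitted on episodes without rewards. Moreover, for finite action sets, learning and uniform evaluation are equivalent up to factors polynomial in $\log n$, $\log H$ and $\log\log S$. We then prove that the dependence on $\log\log S$ is real, already for horizon two (Section 6). Section 7 reviews the literature, and all proofs are in Appendix A.

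## 2 Preliminaries

**Episodes** An episode is a trajectory $y=(o_1,a_1,\dots,o_H,a_H)\in\mathcal Y$, followed by a reward $r\in[-1,1]$. Observations lie in a set of size $S$. Action spaces are arbitrary unless stated otherwise. The environment draws each observation, and the reward, from an arbitrary law given the past. The case $H=1$ is the contextual bandit.

The behavioral policy $\pi_b$ and the target policies $\pi_\theta\ll\pi_b$, $\theta\in\Theta$, are known. So are the importance weights $\omega_\theta(y)=\prod_h\pi_\theta(a_h|\cdot)/\pi_b(a_h|\cdot)$, on which we impose no moment condition. The set $\Theta$ is finite, and parametric classes are covered at the end of Section 4.

Let $\mathcal Q$ be the set of possible laws of $y$ under $\pi_b$. We use two of its properties:

$$\mathcal Q\text{ is convex},\qquad\text{and some }Q_\star\in\mathcal Q\text{ satisfies }Q\le e^{\Lambda}Q_\star\text{ for all }Q\in\mathcal Q.$$

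With *known dynamics*, $\mathcal Q$ is a singleton and $\Lambda=0$. With *unknown dynamics*, convexity holds because choosing between two environments by a hidden coin defines an environment. Uniform observations give $Q_\star$, with $\Lambda=H\log S$.

**Learning and Evaluation** An *instance* is a law $D$ of $(y,r)$ whose $y$-marginal is in $\mathcal Q$. We write $\langle d,D\rangle=\mathbb E_D[d(y)r]$, so that the value of $\pi_\theta$ is $\langle\omega_\theta,D\rangle$. Let $(Q,f)$ denote the instance with $y\sim Q$, $r\in\{-1,1\}$ and $\mathbb E[r|y]=f(y)$. These instances form a convex set $\mathcal D$.

Fix $\varepsilon>0$ and $\delta\in(0,1/10]$. An *$(n,\varepsilon,\delta)$-learner* is a possibly randomized map from $n$ i.i.d. episodes to $\Theta$. On every instance, with probability at least $1-\delta$, its output must have value within $\varepsilon$ of the best in $\Theta$.

Learning depends only on value differences. We thus fix a reference $\theta^\circ\in\Theta$ and set

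$$\Delta_\theta(D)=\langle\omega_\theta-\omega_{\theta^\circ},D\rangle .$$

*Uniform evaluation* is the estimation of the vector $\Delta(D)$ in $\|\cdot\|_\infty$. Maximizing an estimate with error $\gamma$ gives regret at most $2\gamma$. Our subject is the converse.

**Scales** For $j\ge0$, let

$$k_j=2^j\log\frac1\delta,\qquad\lambda_j=\frac{k_j}{n\varepsilon},\qquad J=\min\{j\ge1:\ k_j\ge n(\Lambda+1)\}.$$

Thus $J\le1+\log_2(n(\Lambda+1))$. We write $J_0$ for the value of $J$ when $\Lambda=0$.

## 3 Compressing a Policy Class with a Learner

In this section, we extract geometric information from the existence of a learner. For $\bar Q\in\mathcal Q$, let $\nu^{\bar Q}$ be the law of its output on the instance $(\bar Q,0)$, whose rewards are fair coins. For a Markov kernel $K$ on $\Theta$, the *increment* of $\theta$ is $\omega_\theta-\sum_{\theta'}K(\theta,\theta')\omega_{\theta'}$.

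**Lemma 3.1.** *Suppose that an $(n,\varepsilon,\delta)$-learner exists. For every $\bar Q\in\mathcal Q$ and $j\ge0$, there is a kernel $K_j^{\bar Q}$, with increments $d^{\bar Q}_{j,\theta}$, such that for all $\theta$:*

*(i) $K_0^{\bar Q}$ sends $\theta$ to $\theta^\circ$, and $\mathrm{KL}(K_j^{\bar Q}(\theta,\cdot)\|\nu^{\bar Q})\le2k_j$ for $j\ge1$;*

*(ii) $|\langle d^{\bar Q}_{j,\theta},D\rangle|\le8\varepsilon+\mathrm{KL}(D\|(\bar Q,0))/\lambda_j$ for all $D\in\mathcal D$;*

*(iii) $\|d^{Q_\star}_{J,\theta}\|_{L_1(Q)}\le\varepsilon$ for all $Q\in\mathcal Q$.*

Each policy therefore has a substitute at every scale. The substitute at scale $j$ is a mixture with information cost $2k_j$. It has nearly the same value on all instances within divergence $k_j/n$ of pure noise. This holds for bad policies as well as good ones, because reversing the rewards exchanges their roles.

## 4 Chained Harmonic Correction

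We use the signed harmonic transformation and its $L_1$ bias:

$$T_\lambda(x)=\frac{x}{1+\lambda|x|},\qquad B_\lambda(d,Q)=\int|d-T_\lambda(d)|\,\mathrm dQ=\int\frac{\lambda d^2}{1+\lambda|d|}\,\mathrm dQ .$$

The corrected weight of [1] is $T_\lambda(\omega/(1-\lambda))$. We apply the transformation to increments instead, with a different $\lambda$ at each scale.

**Definition 4.1.** *A* chain *consists of kernels $K_0,\dots,K_J$ and priors $\nu_1,\dots,\nu_J$ on $\Theta$, where $K_0$ sends every policy to $\theta^\circ$ and $\mathrm{KL}(K_j(\theta,\cdot)\|\nu_j)\le2k_j$ for $j\ge1$. Let $d_{j,\theta}$ be its increments. Given $\theta$, put $\theta_{J+1}=\theta$ and draw $\theta_j\sim K_j(\theta_{j+1},\cdot)$ successively. The* chained weight *and the* chained estimator *are*

$$v_\theta=\sum_{j=0}^{J-1}\mathbb E\big[T_{\lambda_j}(d_{j,\theta_{j+1}})\big],\qquad\widehat\Delta_\theta=\frac1n\sum_{i=1}^nv_\theta(y_i)r_i .$$

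The expectations are over the chain. Telescoping and the convexity of KL give

$$\omega_\theta-\omega_{\theta^\circ}=\sum_{j=0}^J\mathbb E[d_{j,\theta_{j+1}}],\qquad\mathrm{KL}(\mathrm{law}(\theta_{j+1})\|\nu_{j+1})\le4k_j\quad(j<J).\tag{1}$$

**Bias** The quantity $B_\lambda$ controls both the bias and the variance of a corrected increment. The learner's guarantee bounds it.

**Lemma 4.1.** *For all $Q,\bar Q\in\mathcal Q$, the increments of Lemma 3.1 satisfy*

$$B_{\lambda_j}(d^{\bar Q}_{j,\theta},Q)\le32\varepsilon+4\,\mathrm{KL}(Q\|\bar Q)/\lambda_j .$$

**Concentration Inequality** The next lemma allows episodes with different laws, which we need for contextual bandits.

**Lemma 4.2.** *Fix a chain. Consider $n$ independent episodes whose average law $D$ has marginal $Q$. Suppose that $\|d_{J,\theta}\|_{L_1(Q)}\le\varepsilon$ for all $\theta$, and that*

$$\mathbb E_{\theta\sim\rho}B_{\lambda_j}(d_{j,\theta},Q)\le b\varepsilon\quad\text{whenever }j<J\text{ and }\mathrm{KL}(\rho\|\nu_{j+1})\le4k_j.\tag{2}$$

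*Then $\|\widehat\Delta-\Delta(D)\|_\infty\le(2b+8)J\varepsilon$ with probability at least $1-3\delta^3$.*

**Theorem 4.1.** *Suppose that the dynamics are known and an $(n,\varepsilon,\delta)$-learner exists. There is a chained estimator from $n$ episodes such that, on every instance, with probability at least $1-\delta$,*

$$\|\widehat\Delta-\Delta(D)\|_\infty\le72J_0\varepsilon .$$

**Theorem 4.2.** *Suppose that $H=1$ and an $(n,\varepsilon,\delta)$-learner exists for all context and reward distributions. There is a chained estimator from $n$ episodes, whose chain depends only on their contexts, such that on every instance, with probability at least $1-\delta$,*

$$\|\widehat\Delta-\Delta(D)\|_\infty\le500J_0\varepsilon .$$

We may take $\varepsilon$ arbitrarily close to the minimax regret at confidence $1-\delta$. In both settings, maximizing a corrected IS estimate is therefore minimax optimal up to $\mathcal O(\log n)$, for each behavioral policy and each class. The number of contexts plays no role.

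**Differentiability** Let $\Theta\subset\mathbb R^p$ be compact, with $\theta\mapsto\omega_\theta$ continuous in $L_1(Q_\star)$. Cover $\Theta$ by finitely many open balls on which the weights vary by at most $e^{-\Lambda}\varepsilon$ in this norm. Take the centers in $\Theta$, with $\theta^\circ$ among them. Rounding the learner's output gives an $(n,2\varepsilon,\delta)$-learner for the centers.

Now blend the estimates at the centers with a smooth partition of unity subordinate to the balls. The resulting estimator is infinitely differentiable in $\theta$. All our upper bounds hold for it with $2\varepsilon$ in place of $\varepsilon$, plus an additive $\varepsilon$.

## 5 Unknown Dynamics

Theorem 4.2 works because the empirical distribution of the contexts is itself a possible environment. For $H\ge2$, the empirical law of the trajectories generally lies outside $\mathcal Q$, since the environment cannot choose the actions. Estimating $Q$ in KL divergence is also out of reach, as it may take a number of episodes polynomial in $S^H$.

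**Data-driven Correction** Condition (2) asks for much less than an accurate model. We enforce it one scale at a time, using episodes whose rewards are ignored.

**Theorem 5.1.** *Suppose that an $(n,\varepsilon,\delta)$-learner exists for $\mathcal Q$. One can construct a chain from at most $J\lceil n(\Lambda+3)\rceil$ episodes without rewards, with the following guarantee. On every instance, with probability at least $1-\delta$, its estimator from $n$ further episodes satisfies*

$$\|\widehat\Delta-\Delta(D)\|_\infty\le360J\varepsilon .$$

This covers RL with continuous actions, and the same weights serve for any reward function. The price is a factor of order $JH\log S$ in the number of reward-free episodes.

**Uniform Evaluation** If the estimator may be nonlinear in the rewards, the dependence on $H\log S$ improves exponentially.

**Theorem 5.2.** *Suppose that $\mathcal Y$ is finite and $\mathcal Q$ is closed, as in RL with finite action sets. If an $(n,\varepsilon,1/10)$-learner exists, then there is an estimator from $2nJ(J+1)$ episodes such that, on every instance,*

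$$\mathbb E\|\widehat\Delta-\Delta(D)\|_\infty\le250J^3\varepsilon .$$

Here $J=\mathcal O(\log n+\log H+\log\log S)$. Neither the number of actions nor the number of policies appears. The estimator returns the exact value differences of a fitted model, which may be far from the true environment in other respects.

The proof has three steps:

1. Lemma 3.1 lets us describe the value vector of any instance $D$, approximately, with $n\,\mathrm{KL}(D\|\bar D)+\log2$ nats relative to any model $\bar D$.
2. These descriptions let us maximize any linear function of the value vector, of bounded norm, minus a known convex penalty.
3. Solving $J$ such problems implements a proximal iteration on the model.

## 6 A Separation for Rich Observations

Given Theorem 4.2, one might expect the dependence on $S$ in Section 5 to be an artifact. It is necessary, even with bounded weights.

**Theorem 6.1.** *Let $m\ge2$ be an integer and $q\ge4m^2$ a prime power. There are a behavioral policy and a finite class, with $H=2$, finite action sets, weights at most $2$, and $\log\log S\le(m+3)\log q$, such that under unknown dynamics:*

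*(i) an $(n,5/m,1/10)$-learner exists with $n=\lceil Cm^4\log q\rceil$, where $C$ is universal;*

*(ii) every estimator from at most $q/2$ episodes has, on some instance, $\|\widehat\Delta-\Delta(D)\|_\infty>1/3$ with probability at least $1-2/q$.*

For $q=2^m$ and $m\ge8$, the learner has regret $\mathcal O(n^{-1/5})$, while uniform evaluation to constant accuracy requires $\exp(\Omega(n^{1/5}))$ episodes.

For $q$ of order $m^c$, we have $J=\mathcal O(m\log m)$, and the evaluation error exceeds $\varepsilon$ by the factor $m/15=\Omega(J/\log J)$. The constant $c$ can be as large as we like. Hence $J^3$ in Theorem 5.2 cannot be replaced by $o(J/\log J)$, even if the number of episodes is any fixed polynomial in $n$ and $J$.

## 7 Related Works

For a single target policy, the minimax risk of Off-PE in bandits is studied in [7, 8]. For learning, guarantees have been obtained through variance penalties [2], implicit exploration [3], logarithmic smoothing [4] and betting [5]. Matching lower bounds are known in terms of the Natarajan dimension and an overlap parameter [6]. Uniform evaluation is used as a route to learning in tabular RL in [9]. These results are expressed through particular measures of complexity. Ours compare directly with the best learner for the given class and behavioral policy. On the other hand, the pessimistic guarantees of [3–6] adapt to the coverage of the comparator, which ours do not.

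Affine estimators of one linear functional are nearly minimax in convex Gaussian models [11]. Polyhedral estimators extend this to vectors under geometric assumptions [12]. For a known input distribution, metric entropy characterizes classification [13] and outcome indistinguishability [14], up to factors polynomial in the accuracy. Fractional covering numbers characterize bandit learnability [15]. The closest recent work is [16], which characterizes the sample complexity of convex offline bandits up to doubly logarithmic factors. We are not aware of an earlier reduction from uniform evaluation to learning for arbitrary policy classes, or of the separation in Theorem 6.1.

Several of our tools have precedents:

- Running a learner on synthetic data to obtain a cover appears in [15, 17].
- PAC-Bayesian chaining is due to [18].
- The proof of Theorem 5.1 combines Le Cam–Birgé tests between convex sets with the minimax method for passing forecast tests [19].
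- Lemma A.2 follows the potential argument of multiplicative weights [21].
- Lemma A.3 is a recursive posterior compression argument in the spirit of [16], with the information accounting of [20].
- The proximal inequality of Lemma A.1 is classical [22].
- Theorem 6.1 draws on the agreement of low-degree polynomials along intersecting subspaces, as in [23].

## 8 Discussion and Conclusions

We have compared learning with uniform evaluation in the worst case over environments. In contextual bandits and under known dynamics, a chained harmonic correction matches every learner up to $\mathcal O(\log n)$. With unknown dynamics and finite actions, the largest possible ratio of evaluation error to regret lies between orders $J/\log J$ and $J^3$, when evaluation may use $2J(J+1)$ times as many episodes.

The results have limits. The learner must return a member of the class and succeed in all environments in $\mathcal Q$. We therefore say nothing about methods that exploit Markov dynamics or a restricted reward model. The constructions use the learner's output distribution and solve large convex programs. It remains open to determine the exponent of $J$, and to decide whether reward-free weights can attain the sample size of Theorem 5.2.

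# Appendix

# A Proofs and Derivations

We use two standard facts throughout.

- *Minimax theorem* [24]. Let $X$ be compact and convex, and let $Y$ be convex. If $G(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yG=\sup_y\min_xG$.
- *Donsker–Varadhan inequality* (DV). For probability measures $\rho$ and $\nu$, $\mathbb E_\rho g\le\mathrm{KL}(\rho\|\nu)+\log\mathbb E_\nu e^g$.

We also use the bounds

$$\tfrac12\|f\|_{L_2(Q)}^2\le\mathrm{KL}((Q,f)\|(\bar Q,0))\le\mathrm{KL}(Q\|\bar Q)+\|f\|_{L_2(Q)}^2.\tag{P.1}$$

They follow from the chain rule, Pinsker's inequality, and $\mathrm{KL}\le\chi^2$ for the reward coin.

## A.1 Proofs of Section 3

*Proof of Lemma 3.1.* **Scale $j=0$.** Let $d=\omega_\theta-\omega_{\theta^\circ}$, and let $\|\cdot\|$ be the $L_2(Q)$ norm. Suppose first that $|f|\le1/2$ and $n\|f\|^2\le k_0/4$. The squared Hellinger affinity between $n$ episodes from $(Q,f)$ and from $(Q,-f)$ is

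$$\Big(\int\sqrt{1-f^2}\,\mathrm dQ\Big)^{2n}\ge\exp\big(-\tfrac43n\|f\|^2\big)\ge\delta^{1/3}.$$

Here we used $1-x\ge e^{-4x/3}$ on $[0,1/4]$ and Jensen's inequality. By Le Cam's inequality, the two error probabilities of any test sum to at least $\delta^{1/3}/2>2\delta$.

So some policy is $\varepsilon$-optimal on both instances, since otherwise the learner would give a better test. The values on the two instances are opposite. Hence they all lie within $\varepsilon$ of that policy's value, and $|\langle d,(Q,f)\rangle|\le2\varepsilon$.

For general $f$, put $x=\|f\|\sqrt{n/k_0}$ and apply this to $f/(2\max\{1,x\})$:

$$|\langle d,(Q,f)\rangle|\le4\varepsilon\max\{1,x\}\le8\varepsilon+\frac{\varepsilon x^2}2=8\varepsilon+\frac{\|f\|^2}{2\lambda_0}.$$

Together with (P.1), this proves (ii) for $j=0$.

**Scales $j\ge1$.** Write $\nu=\nu^{\bar Q}$ and $\bar D=(\bar Q,0)$, and consider the convex set

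$$\mathcal N=\{D\in\mathcal D:\ n\,\mathrm{KL}(D\|\bar D)\le k_j\}.$$

For $D\in\mathcal N$, let $G$ be its set of $\varepsilon$-optimal policies. Data processing, applied to the event that the learner's output is in $G$, gives

$$k_j\ge0.9\log(1/\nu(G))-\log2.$$

Since $k_j\ge\log10$, the law $\rho=\nu(\cdot|G)$ satisfies $\mathrm{KL}(\rho\|\nu)\le2k_j$. It also satisfies $\langle\omega_\theta-\mathbb E_\rho\omega,D\rangle\le\varepsilon$.

For fixed $\theta$, the last expression is affine in $\rho$ and in $D$. The minimax theorem thus gives one $\rho$, with $\mathrm{KL}(\rho\|\nu)\le2k_j$, that works for all $D\in\mathcal N$. Take it as $K_j^{\bar Q}(\theta,\cdot)$, and let $d$ be the increment. Reversing rewards preserves $\mathcal N$, so $|\langle d,D\rangle|\le\varepsilon$ on $\mathcal N$.

If $c=\mathrm{KL}(D\|\bar D)\in(k_j/n,\infty)$, put $s=k_j/(nc)$. Then $sD+(1-s)\bar D\in\mathcal N$ by convexity, so $|\langle d,D\rangle|\le\varepsilon/s=c/\lambda_j$. This proves (ii).

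Finally, $\mathrm{KL}(D\|(Q_\star,0))\le\Lambda+\log2\le k_J/n$ for every $D\in\mathcal D$. So $\mathcal N=\mathcal D$ when $\bar Q=Q_\star$ and $j=J$. Choosing $f=\operatorname{sign}d$ proves (iii). $\square$

## A.2 Proofs of Section 4

We repeatedly use the elementary bound

$$\lambda\int T_\lambda(d)^2\,\mathrm dQ\le B_\lambda(d,Q).\tag{P.2}$$

*Proof of Lemma 4.1.* Abbreviate the increment, the parameter and the bias by $d$, $\lambda$ and $B$. Let $f=\lambda T_\lambda(d)/2$. Then $|f|\le1/2$, $\langle d,(Q,f)\rangle=B/2$, and $\|f\|^2_{L_2(Q)}\le\lambda B/4$ by (P.2). Lemma 3.1(ii) and (P.1) give

$$B/2\le8\varepsilon+\mathrm{KL}(Q\|\bar Q)/\lambda+B/4.$$

Rearranging proves the claim. $\square$

*Proof of Lemma 4.2.* Fix $j<J$, write $\lambda=\lambda_j$ and $B_\theta=B_\lambda(d_{j,\theta},Q)$, and set

$$Z_\theta=\frac1n\sum_iT_\lambda(d_{j,\theta}(y_i))r_i-\langle d_{j,\theta},D\rangle .$$

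We have $|\lambda T_\lambda|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Independence, (P.2) and $|\mathbb EZ_\theta|\le B_\theta$ therefore give $\mathbb Ee^{\pm n\lambda Z_\theta}\le e^{2n\lambda B_\theta}$. By Markov's inequality, with probability at least $1-2e^{-3k_j}$,

$$\mathbb E_{\theta\sim\nu_{j+1}}\exp\big(n\lambda(|Z_\theta|-2B_\theta)\big)\le e^{3k_j}.$$

Since $n\lambda=k_j/\varepsilon$, DV and (2) yield $\mathbb E_\rho|Z_\theta|\le(2b+7)\varepsilon$ for all $\rho$ with $\mathrm{KL}(\rho\|\nu_{j+1})\le4k_j$.

Sum over $j<J$ using (1). The omitted increment at scale $J$ contributes at most $\varepsilon$. The failure probabilities sum to at most $2\sum_{j\ge0}\delta^{3\cdot2^j}\le3\delta^3$. $\square$

*Proof of Theorem 4.1.* Take $K_j=K_j^Q$ and $\nu_j=\nu^Q$. By Lemmas 3.1 and 4.1, Lemma 4.2 applies with $b=32$. $\square$

*Proof of Theorem 4.2.* Let $x_1,\dots,x_n$ be the contexts. Let $\widehat Q\in\mathcal Q$ draw a context from their empirical distribution and an action from $\pi_b$. Use the chain of Theorem 4.1 for the singleton $\{\widehat Q\}$. Put

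$$\gamma=72J_0\varepsilon,\qquad\delta'=3\delta^3,\qquad g_\theta(x)=\mathbb E[(\omega_\theta-\omega_{\theta^\circ})r\,|\,x],\qquad\bar g_\theta=\frac1n\sum_ig_\theta(x_i).$$

Given the contexts, the episodes are independent with average marginal $\widehat Q$. So Lemma 4.2 gives $\|\widehat\Delta-\bar g\|_\infty\le\gamma$, except with probability $\delta'$.

It remains to compare $\bar g$ with $\Delta$. Let $\sigma_i$ be independent fair signs, and consider the estimator computed with rewards $\sigma_ir_i$. Given the contexts and the signs, Lemma 4.2 puts it within $\gamma$ of $n^{-1}\sum_i\sigma_ig(x_i)$. Given only the contexts, the same lemma puts it within $\gamma$ of zero. Hence

$$\mathbb P\Big(\Big\|\frac1n\sum_i\sigma_ig(x_i)\Big\|_\infty>2\gamma\Big)\le2\delta'.\tag{P.3}$$

For a fixed $\theta$, let $d=\omega_\theta-\omega_{\theta^\circ}$. Lemma 4.1 with $\bar Q=Q$ gives $B=B_{\lambda_0}(d,Q)\le32\varepsilon$. Split $d$ into $T_{\lambda_0}(d)$ and the remainder. Jensen's inequality and (P.2) give

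$$\mathbb E|\bar g_\theta-\Delta_\theta|\le\mathbb E\Big|\frac1n\sum_id(y_i)r_i-\Delta_\theta\Big|\le2B+\sqrt{\frac B{n\lambda_0}}\le68\varepsilon .$$

So each coordinate of an independent copy $\bar g'$ is within $136\varepsilon$ of its mean with probability at least $1/2$. The ghost-sample argument, symmetrization and (P.3) now give

$$\mathbb P(\|\bar g-\Delta\|_\infty>4\gamma+136\varepsilon)\le2\,\mathbb P(\|\bar g-\bar g'\|_\infty>4\gamma)\le8\delta'.$$

The total error is at most $5\gamma+136\varepsilon\le500J_0\varepsilon$, except with probability $27\delta^3\le\delta$. $\square$

## A.3 Proofs of Section 5

*Proof of Theorem 5.1.* Set $K_J=K_J^{Q_\star}$ and $\nu_J=\nu^{Q_\star}$. The kernel $K_0$ is fixed, and Lemma 4.1 with $\bar Q=Q$ gives (2) at scale zero. For $j=J-1,\dots,1$, we construct $(K_j,\nu_j)$ from $\nu_{j+1}$ and at most $M=\lceil n(\Lambda+3)\rceil$ fresh episodes.

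**Step 1: tests.** Let $\mathcal Q'=\{(Q+Q_\star)/2:Q\in\mathcal Q\}\subseteq\mathcal Q$. Density ratios between its members are at most $R=2e^\Lambda$. Under this ratio bound, $\mathrm{KL}\le(2+\log R)\,\mathrm{Hel}^2$, where $\mathrm{Hel}^2(P,\bar Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm d\bar Q})^2$ [25]. So Lemma 4.1 gives, for $P,\bar Q\in\mathcal Q'$,

$$L_\theta^{\bar Q}(P):=\frac{\lambda_j\big(B_{\lambda_j}(d^{\bar Q}_{j,\theta},P)-32\varepsilon\big)}{4(\Lambda+3)}\le\mathrm{Hel}^2(P,\bar Q)=\max_\phi\Big(2-\int\phi\,\mathrm d\bar Q-\int\phi^{-1}\mathrm dP\Big).$$

The maximum is over functions with values in $[R^{-1/2},R^{1/2}]$, and is attained at $\sqrt{\mathrm dP/\mathrm d\bar Q}$. This set is weakly compact in $L_2(Q_\star)$. The objective is concave and norm-continuous on it, hence weakly upper semicontinuous.

Since $L_\theta^{\bar Q}$ is affine in $P$, the minimax theorem gives one $\phi$ that works for all $P\in\mathcal Q'$. Rescale it and use $ab\le e^{a+b-2}$ for $a,b\ge0$. We obtain $0<\phi_\theta^{\bar Q}\le R$ with

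$$\int\phi_\theta^{\bar Q}\,\mathrm d\bar Q=1,\qquad\int(\phi_\theta^{\bar Q})^{-1}\mathrm dP\le\exp(-L_\theta^{\bar Q}(P))\quad(P\in\mathcal Q').\tag{P.4}$$

**Step 2: models that pass the tests.** For a distribution $p$ on $\Theta$, let $\phi_p^{\bar Q}=\sum_\theta p_\theta\phi_\theta^{\bar Q}$. The closure of $\mathcal Q'$, viewed as a set of densities in $L_2(Q_\star)$, is convex and weakly compact. For each $P$ in it, letting $\bar Q\to P$ shows that $\inf_{\bar Q}\int\phi_p^{\bar Q}\mathrm dP\le1$. By the minimax theorem, there is a finitely supported law $\zeta_p$ on $\mathcal Q'$ with

$$\mathbb E_{\bar Q\sim\zeta_p}\int\phi_p^{\bar Q}\,\mathrm dP\le1+1/M\quad(P\in\mathcal Q').\tag{P.5}$$

Using a smaller slack and rounding $p$ to a finite net makes this choice measurable.

**Step 3: construction.** Let $Q$ be the true marginal and $P=(Q+Q_\star)/2$. We sample from $P$ by tossing a coin between a logged trajectory and one simulated from $Q_\star$. For $s=1,\dots,M$, set

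$$p_s(\theta)\propto\nu_{j+1}(\theta)\prod_{i<s}\phi_\theta^{Q_i}(y_i),$$

draw $Q_s\sim\zeta_{p_s}$, and then draw $y_s\sim P$. Define

$$K_j=\frac1M\sum_sK_j^{Q_s},\qquad\nu_j=\frac1M\sum_s\nu^{Q_s}.$$

By joint convexity of KL, these satisfy Definition 4.1.

**Step 4: verification of (2).** Consider

$$U=\mathbb E_{\theta\sim\nu_{j+1}}\prod_s\phi_\theta^{Q_s}(y_s),\qquad V=\mathbb E_{\theta\sim\nu_{j+1}}\prod_s\frac{\exp(L_\theta^{Q_s}(P))}{\phi_\theta^{Q_s}(y_s)} .$$

Successive conditioning gives $\mathbb EU\le(1+1/M)^M\le e$ by (P.5), and $\mathbb EV\le1$ by (P.4). By Cauchy–Schwarz, $\mathbb E_{\nu_{j+1}}\exp(\frac12\sum_sL_\theta^{Q_s}(P))\le\sqrt{UV}$, and $\mathbb E\sqrt{UV}<2$.

Markov's inequality and DV then show that, with probability at least $1-2e^{-3k_j}$, every $\rho$ with $\mathrm{KL}(\rho\|\nu_{j+1})\le4k_j$ satisfies $\sum_s\mathbb E_\rho L_\theta^{Q_s}(P)\le14k_j$. That is,

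$$\frac1M\sum_s\mathbb E_\rho B_{\lambda_j}(d^{Q_s}_{j,\theta},P)\le32\varepsilon+\frac{56(\Lambda+3)n\varepsilon}M\le88\varepsilon .$$

The bias is convex in the increment, and $Q\le2P$. Hence (2) holds with $b=176$ at all scales, except with probability $3\delta^3$. Lemma 4.2, applied to $n$ fresh episodes, gives error $360J\varepsilon$. The total failure probability is at most $6\delta^3\le\delta$. $\square$

For the rest of this subsection, assume the hypotheses of Theorem 5.2, so that $\delta=1/10$. Randomly rounding rewards to $\pm1$ preserves all values, so we may work in the compact set $\mathcal D$. We discard trajectories of $Q_\star$-measure zero. Then $D_\star=(Q_\star,0)$ has full support.

We first move Lemma 3.1(ii) to an arbitrary center. Let $\bar D\in\mathcal D$ have marginal $\bar Q$, and let $\bar D^-$ be $\bar D$ with reversed rewards. Then $(\bar Q,0)=(\bar D+\bar D^-)/2$. Apply the lemma to $(D+\bar D^-)/2$ and use joint convexity of KL:

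$$|\langle d_{j,\theta}^{\bar Q},D-\bar D\rangle|\le16\varepsilon+\mathrm{KL}(D\|\bar D)/\lambda_j.\tag{P.6}$$

The case $j=0$ reads

$$\|\Delta(D)-\Delta(\bar D)\|_\infty\le16\varepsilon+\mathrm{KL}(D\|\bar D)/\lambda_0.\tag{P.7}$$

**Lemma A.1.** *Let $\bar D\in\mathcal D$ have full support, and let $\psi$ be affine. Let $D^+$ maximize $\psi(\cdot)-\mathrm{KL}(\cdot\|\bar D)$ on $\mathcal D$, with maximum $c$. Then $D^+$ has full support, and*

$$\mathrm{KL}(D\|D^+)\le\mathrm{KL}(D\|\bar D)-\psi(D)+c\qquad(D\in\mathcal D).$$

*Proof.* If $D^+$ had a zero coordinate, a small move towards $\bar D$ would increase the objective, since $-x\log x$ has infinite slope at zero. First-order optimality in the direction of $D$ gives $\psi(D)-\int\log(D^+/\bar D)\,\mathrm dD\le c$. The integral equals $\mathrm{KL}(D\|\bar D)-\mathrm{KL}(D\|D^+)$. $\square$

Put $\gamma=(22J+2)\varepsilon$. We call $D'$ *accurate for $D$* if $\|\Delta(D')-\Delta(D)\|_\infty\le\gamma$.

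**Lemma A.2.** *For every $\bar D\in\mathcal D$ of full support, there is a countably supported law $\Pi_{\bar D}$ on $\mathcal D$ such that, for every $D\in\mathcal D$,*

$$\Pi_{\bar D}(\text{accurate for }D)\ge\tfrac12\exp(-n\,\mathrm{KL}(D\|\bar D)).$$

*Proof.* We define a random walk on instances of full support. At a state $\bar D$ with marginal $\bar Q$, form the chain that uses $(K_J^{Q_\star},\nu^{Q_\star})$ at scale $J$ and $(K_j^{\bar Q},\nu^{\bar Q})$ at the lower scales.

With probability $1/2$, the walk stops. Otherwise, it draws $j\in\{0,\dots,J-1\}$ with probability proportional to $2^{-j}$, a fair sign $\sigma$, and $\theta\sim\nu_{j+1}$. It then moves to the point $D^+$ of Lemma A.1 for

$$\psi(\cdot)=\sigma\lambda_j\langle d_{j,\theta},\cdot-\bar D\rangle .$$

Let $\Pi_{\bar D}$ be the law of the final state. It does not depend on $D$.

Fix $D$ and let $W(\bar D)=\exp(-n\,\mathrm{KL}(D\|\bar D))\le1$. By (P.6), the maximum in Lemma A.1 is at most $16\varepsilon\lambda_j$. Hence

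$$\log\frac{W(D^+)}{W(\bar D)}\ge k_j\Big(\frac{\sigma\langle d_{j,\theta},D-\bar D\rangle}\varepsilon-16\Big).$$

Suppose that $\bar D$ is not accurate for $D$. In (1), scale $J$ contributes at most $2\varepsilon$ to any coordinate of $\Delta(D)-\Delta(\bar D)$. So there are $j<J$, a sign $\sigma$, and a law $\rho$ with

$$\mathrm{KL}(\rho\|\nu_{j+1})\le4k_j,\qquad\mathbb E_\rho\,\sigma\langle d_{j,\theta},D-\bar D\rangle\ge22\varepsilon .$$

For this $j$ and $\sigma$, DV gives $\mathbb E_{\theta\sim\nu_{j+1}}W(D^+)\ge e^{2k_j}W(\bar D)$. The walk continues and selects this pair with probability at least $2^{-j-3}$, and $e^{2k_j}=100^{2^j}\ge2^{j+3}$. Therefore, at every inaccurate state,

$$\mathbb E[W(D^+);\ \text{the walk continues}]\ge W(\bar D).$$

Let $p(\bar D)=\Pi_{\bar D}(\text{accurate for }D)$ and $u=\sup_{\bar D}(W/2-p)_+\le1/2$. At accurate states, $p\ge1/2\ge W/2$. At inaccurate states,

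$$W(\bar D)/2-p(\bar D)\le\mathbb E[W(D^+)/2-p(D^+);\ \text{the walk continues}]\le u/2.$$

Thus $u\le u/2$, and $u=0$. $\square$

**Lemma A.3.** *Let $h$ be continuous and convex on the unit $\ell_1$ ball of $\mathbb R^\Theta$, and put $F(\alpha,D)=\alpha\cdot\Delta(D)-h(\alpha)$. There is a rule $\widehat\alpha$ with values in this ball, using $2n(J+1)$ episodes, such that for all $D\in\mathcal D$,*

$$\max_\alpha F(\alpha,D)-\mathbb EF(\widehat\alpha,D)\le113J^2\varepsilon .$$

*Proof.* The rules form a compact convex set, because the sample space is finite. The regret is convex in the rule, and continuous in the rule and in $D$. By the minimax theorem, it suffices to bound the Bayes regret when $D$ has a finitely supported prior on instances of full support. Randomized rules are allowed, since averaging a rule does not increase its regret. Let $\alpha^*(D)$ be a maximizer of $F(\cdot,D)$.

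We construct growing histories $\mathcal H_t$ of episodes and auxiliary actions $\alpha_t$, which may depend on $D$. Given $(D,\mathcal H_t,\alpha_t)$, the unused episodes remain i.i.d. from $D$. We track the conditional mutual information $I_t=I(\alpha_t;D\,|\,\mathcal H_t)$.

**Initialization.** Let $\mathcal H_0$ be empty. Draw $D'$ from $\Pi_{D_\star}$ conditioned on being accurate for $D$, and put $\alpha_0=\alpha^*(D')$. Its regret is at most $2\gamma$. By Lemma A.2, $I_0\le k_J+\log2$.

**Compression.** Draw $s$ uniformly from $\{0,\dots,2n-1\}$. Form $\mathcal H_{t+1}$ by appending $s$ and the next $s$ episodes to $\mathcal H_t$. Let

$$\bar D=\mathbb E[D\,|\,\mathcal H_{t+1}],\qquad\widetilde D=\mathbb E[D\,|\,\mathcal H_{t+1},\alpha_t].$$

Both lie in $\mathcal D$. They are the conditional laws of the next episode, without and with knowledge of $\alpha_t$. The chain rule and data processing give

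$$\mathbb E\,\mathrm{KL}(\widetilde D\|\bar D)=\frac{I(\alpha_t;\text{next }2n\text{ episodes}\,|\,\mathcal H_t)}{2n}\le\frac{I_t}{2n}.\tag{P.8}$$

Draw $D'$ from $\Pi_{\bar D}$ conditioned on being accurate for $\widetilde D$, and put $\alpha_{t+1}=\alpha^*(D')$. Given $(\mathcal H_{t+1},\alpha_t)$, this draw is independent of $D$. Since $F$ is affine in the instance,

$$\mathbb EF(\alpha_{t+1},D)=\mathbb EF(\alpha_{t+1},\widetilde D)\ge\mathbb EF(\alpha_t,\widetilde D)-2\gamma=\mathbb EF(\alpha_t,D)-2\gamma .$$

The law $\Pi_{\bar D}$ depends only on $\mathcal H_{t+1}$. So $I_{t+1}$ is at most the expected divergence of the conditioned law from $\Pi_{\bar D}$. By Lemma A.2 and (P.8),

$$I_{t+1}\le n\,\mathbb E\,\mathrm{KL}(\widetilde D\|\bar D)+\log2\le I_t/2+\log2 .$$

**Output.** After $J$ steps, $I_J\le\log10+2\log2<4$. Extend the history once more, and output $\widehat\alpha=\alpha^*(\bar D)$, which depends only on the history. By (P.7) and (P.8),

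$$\mathbb EF(\widehat\alpha,D)=\mathbb EF(\widehat\alpha,\bar D)\ge\mathbb EF(\alpha_J,\bar D)\ge\mathbb EF(\alpha_J,D)-17\varepsilon .$$

The Bayes regret is at most $2\gamma(J+1)+17\varepsilon\le113J^2\varepsilon$. $\square$

*Proof of Theorem 5.2.* Start from $\bar D_J=D_\star$. For $j=J,\dots,1$, define

$$h_j(\alpha)=\max_{D'\in\mathcal D}\big\{\alpha\cdot\Delta(D')-\mathrm{KL}(D'\|\bar D_j)/\lambda_j\big\}.$$

Obtain $\widehat\alpha_j$ by applying Lemma A.3 to $h_j$ with fresh episodes. Let $\bar D_{j-1}$ attain the maximum in $h_j(\widehat\alpha_j)$. The estimate is $\widehat\Delta=\Delta(\bar D_0)$, and it uses $2nJ(J+1)$ episodes.

For the true instance $D$ and $0\le j\le J$, define the potential

$$\Psi_j=\min_{D'\in\mathcal D}\big\{\|\Delta(D')-\Delta(D)\|_\infty+\mathrm{KL}(D'\|\bar D_j)/\lambda_j\big\}.$$

Taking $D'=D$ shows that $\Psi_J\le(\Lambda+1)/\lambda_J\le\varepsilon$. For $j\ge1$, the minimax theorem gives $\Psi_j=\max_{\|\alpha\|_1\le1}\{\alpha\cdot\Delta(D)-h_j(\alpha)\}$. So the regret

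$$\xi_j=\Psi_j-\widehat\alpha_j\cdot\Delta(D)+h_j(\widehat\alpha_j)$$

has expectation at most $113J^2\varepsilon$.

Let $D'$ attain $\Psi_j$. Lemma A.1 and $\|\widehat\alpha_j\|_1\le1$ give

$$\frac{\mathrm{KL}(D'\|\bar D_{j-1})}{\lambda_j}\le\frac{\mathrm{KL}(D'\|\bar D_j)}{\lambda_j}-\widehat\alpha_j\cdot\Delta(D')+h_j(\widehat\alpha_j)\le\xi_j .$$

Since $\lambda_{j-1}=\lambda_j/2$, inserting the same $D'$ in $\Psi_{j-1}$ gives $\Psi_{j-1}\le\Psi_j+2\xi_j$. Therefore $\mathbb E\Psi_0\le\varepsilon+226J^3\varepsilon$. Finally, (P.7) and the triangle inequality give $\|\Delta(\bar D_0)-\Delta(D)\|_\infty\le\Psi_0+16\varepsilon$. $\square$

## A.4 Proofs of Section 6

*Proof of Theorem 6.1.* **Construction.** Let $X=\mathbb F_q^{m+2}$. The observations are the polynomials on $X$ of total degree at most $\lfloor q/2\rfloor$. They define distinct functions, so $\log S\le q^{m+2}\log q$. All policies ignore $o_1$.

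The first action is an affine function on $X$, and we denote its zero set by $A$. All policies, including $\pi_b$, choose it uniformly. The second action is in $\{0,1\}$, and $\pi_b$ chooses it uniformly. Thus the weights are at most $2$.

A target policy is a pair $(F,t)$, where $F\subseteq X$ is an affine subspace of dimension at least two and $t$ is a polynomial in the observation set. It *accepts* $(A,o_2)$ if $o_2=t$ on $F\cap A$. After accepting, it plays $1$ with probability $(\dim F-2)/m$. After rejecting, it plays $0$. The reference policy has $\dim F=2$, so it always plays $0$.

We need two facts.

- The events $\{x\in A\}$ are pairwise independent and have probability $1/q$. By Chebyshev's inequality, $A$ misses a fixed set of at least $q^2/2$ points with probability at most $2/q$.
- By the Schwartz–Zippel lemma, two of our polynomials that differ somewhere on an affine subspace differ on at least half of it.

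Consequently, for every affine subspace $G$ of dimension at least two,

$$t\not\equiv t'\text{ on }G\quad\Longrightarrow\quad\mathbb P_A(t=t'\text{ on }G\cap A)\le2/q.\tag{P.9}$$

**Part (i).** Split the episodes into two halves. The candidates are all pairs $(F',o_2)$ with $o_2$ observed in the first half. An affine subspace is spanned by $m+3$ points, so there are at most $nq^{(m+2)(m+3)}$ candidates. Return the one with the largest vanilla IS estimate on the second half. For $C$ large, Hoeffding's inequality shows that it is within $1/m$ of the best candidate with probability at least $0.95$.

It remains to find a good candidate. Fix any environment and an optimal policy $(F,t)$. The law of $(o_1,a_1,o_2)$ is the same for all policies. So two values differ by at most twice the expected absolute difference between their probabilities of playing $1$. If $\dim F=2$, or if $(F,t)$ accepts with probability at most $2/m$, then the reference policy is a $4/m$-optimal candidate.

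Otherwise, call a zero set $A$ *good* if both of the following hold:

- $F\cap A$ is nonempty;
- on an independent episode, the probability that $(F\cap A,t)$ accepts while $(F,t)$ rejects is at most $1/m$.

If $(F,t)$ rejects $(A',o')$, then $o'$ and $t$ differ on $F\cap A'$, which has dimension at least two. By (P.9), the test $(F\cap A,t)$ accepts this episode with probability at most $2/q$ over $A$. Fubini's theorem and Markov's inequality give

$$\mathbb P(A\text{ is not good})\le2/q+2m/q\le1/m .$$

So each logged episode, with probability at least $1/m$, is accepted by $(F,t)$ and has a good $A$. For $C$ large, the first half contains such an episode with probability at least $0.95$.

For this episode, the candidate $(F\cap A,o_2)$ is the same policy as $(F\cap A,t)$. It accepts whenever $(F,t)$ does, and on a further event of probability at most $1/m$. Its probability of playing $1$ after accepting is smaller by at most $1/m$. It is therefore $4/m$-optimal, which proves (i).

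**Part (ii).** Draw $t$ uniformly from the observation set. Given $A$, the environment emits the first polynomial, in a fixed order, that agrees with $t$ on $A$. The reward is $r=a_2$. Then $\Delta_{(X,t)}=1$, while (P.9) gives $\Delta_{(X,t')}\le2/q$ for all $t'\ne t$. Since $1-2/q>2/3$, an estimate can have error at most $1/3$ for only one value of $t$.

Condition on the logged actions, which are independent of $t$. Let $g$ be the product of the at most $\lfloor q/2\rfloor$ logged affine functions. It is a nonzero polynomial in the observation set unless one factor is identically zero, which has probability at most $1/q$.

The polynomial $g$ vanishes on every logged zero set. Hence the $q$ polynomials $t+cg$, $c\in\mathbb F_q$, generate the same data and are equally likely. The estimator succeeds for at most one of them. Its success probability, averaged over $t$, is thus at most $1/q+1/q$, which proves (ii). $\square$
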